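\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the coderivative criterion\\ for directional metric regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the coderivative criterion of Ngai and Th\'era for directional metric regularity of convex-valued multifunctions between Asplund spaces. The directional constraint is replaced by a penalty which is constant along rays. One application of Ekeland's principle and one of the fuzzy sum rule then suffice. We obtain the same modulus without the pseudo-Lipschitz assumption of the original theorem. We also show by an example that the criterion is not a necessary condition.

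\medskip\noindent
\emph{Key words:} directional metric regularity, coderivative, Ekeland's principle, Asplund space.

\noindent
\emph{MSC:} 49J52, 49J53, 90C30.
\end{abstract}

\section{Introduction}

Metric regularity bounds the distance to the solution set of an inclusion $y\in F(x)$ by a multiple of the residual $d(y,F(x))$. It descends from the theorems of Banach, Lyusternik and Graves, and in Asplund spaces it can be tested by means of coderivatives; see \cite{Aze,Io00,Mor} and the references therein.

Let $X,Y$ be Banach spaces. We write $B(x,r)$ for an open ball, $\cone A=\bigcup_{\lambda\ge0}\lambda A$, $[t]_+=\max\{t,0\}$, and $d(x,A)$ for the distance from $x$ to $A$, which is $+\infty$ if $A$ is empty. A multifunction $F:X\rightrightarrows Y$ is \emph{closed} if its graph $\gph F$ is closed, and $F^{-1}(y)=\{x: y\in F(x)\}$.

In sensitivity analysis the regularity estimate is often needed only for right-hand sides $y$ that are reached from $F(x)$ roughly along a given direction. This property was introduced by Arutyunov, Avakov and Izmailov \cite{AAI}, and Ioffe \cite{Io10} placed it within regularity relative to a set. The main result of Ngai and Th\'era \cite[Theorem 5]{NT} is a coderivative condition which ensures it, with an explicit modulus.\footnote{Statement numbers and comments on \cite{NT} refer to the 2013 preprint. We have not been able to consult the journal version or the sequel \cite{NTT19}.} Regularity relative to a cone is pursued in \cite{NTT19}, and different directional notions are studied in \cite{DPS,Gf,NTT16}.

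The proof in \cite{NT} starts from a slope characterization of relative regularity, derived from an error bound theorem. It localizes $F$, proves an auxiliary multifunction to be metrically regular, and deduces an exact penalization of the constraint $y\in F(x)+\cone B(\bar y,\delta)$. It then applies Ekeland's principle again, followed by the fuzzy sum rule. The penalization requires $F$ to be pseudo-Lipschitz.

Our objective is to prove the criterion directly. We do not impose the constraint at all, and instead penalize the \emph{angle} between the residual and $\bar y$. A small penalty keeps the residual near the prescribed direction however short the residual is. Since the penalty is constant along rays, it contributes nothing to the radial derivatives, and these are the derivatives which the criterion requires us to estimate. Slopes, envelopes, auxiliary regularity and exact penalization all drop out, and so does the pseudo-Lipschitz assumption.

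Several ingredients are borrowed. The use of two points of $F(x)$, the convex combination in Lemma~\ref{start} and the use of convexity in the last step are adapted from \cite{NT}. Applying Ekeland's principle on a graph, with a small weight on the image variables, is a standard device; see Ioffe \cite{Io00}, and also \cite{Aze,CK}. What we add is the function \eqref{f}, which we have not met elsewhere.

The paper is organized as follows. Section 2 contains the criterion and its proof. In Section 3 we show that the converse fails, and we derive the parametric version of the criterion.

\section{Coderivative criterion for directional metric regularity}

We use the notion of \cite{AAI} in the form given in \cite{NT}.

\begin{definition}\label{def}
A multifunction $F:X\rightrightarrows Y$ is \emph{metrically regular at $(x_0,y_0)\in\gph F$ in the direction $\bar y\in Y$ with modulus $\tau>0$} if there are $\varepsilon,\delta>0$ such that
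\[
d(x,F^{-1}(y))\le\tau\, d(y,F(x))
\]
whenever $x\in B(x_0,\varepsilon)$, $y\in B(y_0,\varepsilon)$, $d(y,F(x))<\varepsilon$ and $y\in F(x)+\cone B(\bar y,\delta)$.
\end{definition}

For a function $\Phi$ on a Banach space $Z$, the Fr\'echet subdifferential $\partial\Phi(\xi)$ consists of those $\zeta\in Z^*$ for which $\Phi(\xi+h)\ge\Phi(\xi)+\langle\zeta,h\rangle+o(\|h\|)$. The Fr\'echet normal cone $N(\Omega,\xi)$ to $\Omega\subseteq Z$ at $\xi\in\Omega$ is the subdifferential of the indicator function of $\Omega$. Both are unchanged by equivalent renorming. Recall also that finite products of Asplund spaces are Asplund. We need only two classical results, both of which are used in \cite{NT} as well.

\medskip\noindent
\textbf{Ekeland's principle} \cite{Ek}. \emph{Let $(M,d)$ be a complete metric space, let $f:M\to[0,+\infty)$ be lower semicontinuous, and let $\xi_0\in M$. There is $\hat\xi\in M$ which satisfies $f(\hat\xi)+d(\hat\xi,\xi_0)\le f(\xi_0)$ and minimizes $f+d(\cdot,\hat\xi)$ on $M$.}

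\medskip\noindent
\textbf{Fuzzy sum rule} (Fabian \cite{Fa}; see \cite[Theorem 2.33]{Mor}). \emph{Let $\Omega$ be a closed subset of an Asplund space $Z$. Suppose that $\hat\xi\in\Omega$ minimizes on $\Omega$ a function $\Phi:Z\to\R$ which is Lipschitz near $\hat\xi$. There are sequences $\xi_n\in\Omega$ and $\xi_n'\in Z$ converging to $\hat\xi$, with $\nu_n\in N(\Omega,\xi_n)$ and $\zeta_n\in\partial\Phi(\xi'_n)$ such that $\|\nu_n+\zeta_n\|\to0$.}

\medskip
Following \cite{NT}, put $G(x):=F(x)\times F(x)$. The coderivative of $G$ at $\xi\in\gph G$ is
\[
D^*G(\xi)(y_1^*,y_2^*):=\{x^*\in X^*:\ (x^*,-y_1^*,-y_2^*)\in N(\gph G,\xi)\}.
\]
For $\delta>0$, let $T(\bar y,\delta)$ be the set of pairs $(y_1^*,y_2^*)\in Y^*\times Y^*$ such that
\[
\|y_1^*+y_2^*\|=1,\qquad \|y_1^*\|\le1+\delta,\qquad \langle y_1^*,\bar y\rangle\le\delta,\qquad |\langle y_2^*,\bar y\rangle|\le\delta .
\]
The following is \cite[Theorem 5]{NT} with the pseudo-Lipschitz assumption removed.

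\begin{theorem}\label{main}
Let $X,Y$ be Asplund spaces, $F:X\rightrightarrows Y$ a closed multifunction, $(x_0,y_0)\in\gph F$ and $\bar y\in Y$. Suppose that $F(x)$ is convex for all $x$ near $x_0$ and that
\begin{equation}\label{crit}
\liminf_{\substack{\gph G\ni\xi\to(x_0,y_0,y_0)\\ \delta\downarrow0}}
d\big(0,D^*G(\xi)(T(\bar y,\delta))\big)>m>0 .
\end{equation}
Then $F$ is metrically regular at $(x_0,y_0)$ in the direction $\bar y$ with modulus $1/m$.
\end{theorem}

Set $c:=1+\|\bar y\|$, and measure the angle between a vector $z\in Y$ and $\bar y$ by
\[
\theta(z):=\Big\|\,\bar y-\|\bar y\|\frac{z}{\|z\|}\Big\|\quad(z\ne0),\qquad \theta(0):=0 .
\]
This function satisfies $\theta(tz)=\theta(z)$ for $t>0$, and it is locally Lipschitz on $Y\setminus\{0\}$. As $\theta\ge0=\theta(0)$, it is lower semicontinuous on all of $Y$. For $z\neq0$ the triangle inequality gives
\begin{equation}\label{angle}
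\theta(z)\le\|\bar y-z\|+\big|\|z\|-\|\bar y\|\big|\le2\|\bar y-z\| .
\end{equation}
The following lemma supplies the starting point for Ekeland's principle.

\begin{lemma}\label{start}
Let $C\subseteq Y$ be convex, $\delta\in(0,1/2)$, and $y\in C+\cone B(\bar y,\delta)$ with $y\notin C$. Given $v_1\in C$, put $r:=\|y-v_1\|$. There is $v_2\in C$ with $\theta(y-v_2)\le4\delta$ and $\|y-v_2\|\le cr/\delta$.
\end{lemma}

\begin{proof}
Write $y=v+\lambda b$ with $v\in C$, $\lambda>0$ and $b\in B(\bar y,\delta)$. The point $v_2:=(\delta\lambda v_1+rv)/(\delta\lambda+r)$ lies in $C$, and
\[
y-v_2=\frac{r\lambda}{\delta\lambda+r}\Big(b+\delta\,\frac{y-v_1}{r}\Big).
\]
The scalar factor lies in $(0,r/\delta)$ and the vector in parentheses lies in $B(\bar y,2\delta)$. Both estimates follow, the first by \eqref{angle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that the conclusion fails. Let $\delta\in(0,1/(4c))$ be so small that $F$ has convex values on $B(x_0,(1+1/m)\delta)$. Taking $\varepsilon=\delta^3$ in Definition~\ref{def}, we find $x\in B(x_0,\delta^3)$, $y\in B(y_0,\delta^3)$ and $v_1\in F(x)$ such that
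\begin{equation}\label{bad}
y\in F(x)+\cone B(\bar y,\delta),\qquad r:=\|y-v_1\|<\min\{\delta^3,\ m\,d(x,F^{-1}(y))\}.
\end{equation}
In particular $y\notin F(x)$. Let $v_2\in F(x)$ be given by Lemma~\ref{start}, and put $\xi_0:=(x,v_1,v_2)\in\gph G$.

\medskip\noindent
\emph{Step 1: minimization.} On $X\times Y\times Y$ consider the function and the equivalent norm
\begin{align}
f(u,w_1,w_2)&:=\|w_1-y\|+2\delta^2\|w_2-y\|+[\theta(y-w_2)-4\delta]_+,\label{f}\\
\|(u,w_1,w_2)\|_\delta&:=(1+2c\delta)m\|u\|+\delta^2\|w_1\|+\delta^2\|w_2\|.\notag
\end{align}
The function $f$ is lower semicontinuous, $\gph G$ is closed, and $f(\xi_0)\le(1+2c\delta)r$ by the choice of $v_2$. Ekeland's principle gives a point $\hat\xi=(\hat u,\hat w_1,\hat w_2)\in\gph G$ which minimizes $\Phi:=f+\|\cdot-\hat\xi\|_\delta$ on $\gph G$ and satisfies
\[
f(\hat\xi)+\|\hat\xi-\xi_0\|_\delta\le(1+2c\delta)r<2\delta^3 .
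\]
Hence $\|\hat u-x\|\le r/m<d(x,F^{-1}(y))$. Thus $y\notin F(\hat u)$, so that $\hat w_1\neq y$ and $\hat w_2\ne y$. Moreover, each of the three terms of $f(\hat\xi)$ is less than $2\delta^3$. Therefore $\hat\xi$ belongs to the open set
\[
U:=\big\{(u,w_1,w_2):\ \|u-x\|<\delta/m,\quad 0<\|w_i-y\|<\delta\ \ (i=1,2),\quad \theta(y-w_2)<5\delta\big\},
\]
on which $\Phi$ is locally Lipschitz.

\medskip\noindent
\emph{Step 2: multipliers.} For $\xi=(u,w_1,w_2)\in U$, let $e_i=e_i(\xi):=(w_i-y)/\|w_i-y\|$. Replacing $w_i$ by $w_i+te_i$, with $|t|$ small, leaves $\theta(y-w_2)$ unchanged. So it changes $f$ by exactly $t$ if $i=1$ and by exactly $2\delta^2t$ if $i=2$, while it changes $\|\xi-\hat\xi\|_\delta$ by at most $\delta^2|t|$. Also, $\Phi$ is Lipschitz in $u$ with constant $(1+2c\delta)m$ and in $w_1$ with constant $1+\delta^2$. Consequently every $(a^*,b_1^*,b_2^*)\in\partial\Phi(\xi)$ satisfies
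\begin{equation}\label{sub}
\|a^*\|\le(1+2c\delta)m,\qquad \|b_1^*\|\le1+\delta^2,\qquad \langle b_1^*,e_1\rangle\ge1-\delta^2,\qquad \delta^2\le\langle b_2^*,e_2\rangle\le3\delta^2 .
\end{equation}

Apply the fuzzy sum rule to $\Phi$ and $\gph G$ at $\hat\xi$. The resulting subgradients $\zeta_n$ are bounded, because $\Phi$ is Lipschitz near $\hat\xi$, and $e_i(\xi_n)-e_i(\xi_n')\to0$. Hence $-\nu_n$ satisfies \eqref{sub} at $\xi_n$, up to errors which tend to $0$. Taking $n$ large, we obtain $\xi=(u,w_1,w_2)\in U\cap\gph G$ and $(x^*,-y_1^*,-y_2^*)\in N(\gph G,\xi)$ such that, with $e_i=e_i(\xi)$,
\begin{equation}\label{mult}
\|x^*\|<(1+3c\delta)m,\qquad \|y_1^*\|<1+\delta,\qquad \langle y_1^*,e_1\rangle>1-\delta,\qquad 0<\langle y_2^*,e_2\rangle<\delta .
\end{equation}

\medskip\noindent
\emph{Step 3: normalization.} Since $F(u)$ is convex, the segments joining $\xi$ to $(u,w_2,w_2)$ and to $(u,w_1,w_1)$ lie in $\gph G$. Testing the normal vector along them gives
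\[
\langle y_1^*,w_2-y\rangle\ge\langle y_1^*,w_1-y\rangle>0,\qquad
\langle y_2^*,w_1-y\rangle\ge\langle y_2^*,w_2-y\rangle>0 .
\]
Thus $\langle y_1^*,e_2\rangle>0$ and $\langle y_2^*,e_1\rangle>0$. By the second of these inequalities and \eqref{mult},
\[
s:=\|y_1^*+y_2^*\|\ge\langle y_1^*+y_2^*,e_1\rangle>1-\delta .
\]
As $\delta<1/4$, it follows that $\|y_1^*\|\le(1+3\delta)s\le2s$, and so $\|y_2^*\|\le3s$. Finally, $\xi\in U$ gives $\big\|\bar y+\|\bar y\|e_2\big\|=\theta(y-w_2)<5\delta$, whence
\begin{align*}
\langle y_1^*,\bar y\rangle&\le5\delta\|y_1^*\|-\|\bar y\|\langle y_1^*,e_2\rangle\le10\delta s,\\
|\langle y_2^*,\bar y\rangle|&\le5\delta\|y_2^*\|+\|\bar y\|\langle y_2^*,e_2\rangle\le15\delta s+\delta\|\bar y\|\le15c\delta s .
\end{align*}
We have shown that $(y_1^*/s,y_2^*/s)\in T(\bar y,15c\delta)$. Since $x^*/s\in D^*G(\xi)(y_1^*/s,y_2^*/s)$,
\begin{equation}\label{end}
d\big(0,D^*G(\xi)(T(\bar y,15c\delta))\big)\le\frac{1+3c\delta}{1-\delta}\,m .
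\end{equation}
The point $\xi\in\gph G$ satisfies $\|u-x_0\|<(1+1/m)\delta$ and $\|w_i-y_0\|<2\delta$. Letting $\delta\downarrow0$ in \eqref{end} therefore contradicts \eqref{crit}.
\end{proof}

\begin{remark}
Theorem~\ref{main} does apply to multifunctions which are not pseudo-Lipschitz. Let $X=Y=\R$ and $\bar y=1$, with $F(x)=\{x\}$ for $x\ge0$ and $F(x)=\emptyset$ for $x<0$. This $F$ is neither pseudo-Lipschitz nor metrically regular at $(0,0)$. For $\delta<1/2$, every pair in $T(1,\delta)$ has $y_1^*+y_2^*=-1$, and every corresponding coderivative element satisfies $x^*\le y_1^*+y_2^*$. So \eqref{crit} holds at $(x_0,y_0)=(0,0)$ for each $m\in(0,1)$.
\end{remark}

\section{Failure of necessity and a parametric criterion}

In \cite[Proposition 2 and Theorem 6]{NT}, positivity of the lower limit in \eqref{crit} is also asserted to be necessary for directional metric regularity. The argument there tests a normal vector to $\gph G$ at $(x,y_1,y_2)$ against points whose two image components are both near $y_2$, and such points need not be near $(x,y_1,y_2)$. The assertion fails in the Euclidean plane, so Theorem~\ref{main} cannot be made into an equivalence.

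\begin{proposition}
Define $F:\R^2\rightrightarrows\R^2$ by $F(s,t):=\conv\{s,2s\}\times\{t\}$, and let $x_0=y_0=0$ and $\bar y=(0,1)$. Then $F$ is closed, convex-valued, Lipschitz, and metrically regular at $(x_0,y_0)$ in every direction with modulus $1$. However, the lower limit in \eqref{crit} equals $0$.
\end{proposition}

\begin{proof}
The first three properties are clear. Let $x=(s,t)$, $y=(a,b)$ and $w=(\kappa s,t)\in F(x)$, where $\kappa\in[1,2]$. The point $(a/\kappa,b)\in F^{-1}(y)$ lies within distance $\|y-w\|$ of $x$. Hence $d(x,F^{-1}(y))\le d(y,F(x))$ for all $x$ and $y$.

The pair $y_1^*=(1,0)$, $y_2^*=(-2,0)$ belongs to $T(\bar y,\delta)$ for every $\delta>0$. If $((s,t),w_1,w_2)\in\gph G$ and $s<0$, then the first coordinates of $w_1$ and $w_2$ lie in $[2s,s]$, so
\[
\langle y_1^*,w_1\rangle+\langle y_2^*,w_2\rangle\ge2s-2s=0 .
\]
Equality holds at each of the points $\xi_s:=((s,0),(2s,0),(s,0))$, $s<0$. Thus $0\in D^*G(\xi_s)(y_1^*,y_2^*)$, and $\xi_s\to0$ as $s\uparrow0$.
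\end{proof}

The proof of Theorem~\ref{main} also gives the sufficiency part of \cite[Theorem 7]{NT}, again without a pseudo-Lipschitz assumption.

\begin{corollary}
Let $X,Y$ be Asplund spaces, $P$ a topological space and $\bar y\in Y$. Let $F_p:X\rightrightarrows Y$, $p\in P$, be multifunctions with $y_0\in F_{p_0}(x_0)$, and put $G_p(x):=F_p(x)\times F_p(x)$. Suppose that $F_p$ is closed for $p$ near $p_0$, that $F_p(x)$ is convex for $(x,p)$ near $(x_0,p_0)$, and that
\[
\liminf_{\substack{p\to p_0,\ \gph G_p\ni\xi\to(x_0,y_0,y_0)\\ \delta\downarrow0}}
d\big(0,D^*G_p(\xi)(T(\bar y,\delta))\big)>m>0 .
\]
Then the estimate of Definition~\ref{def} holds for $F_p$ with $\tau=1/m$, and with the same $\varepsilon$ and $\delta$, for all $p$ near $p_0$.
\end{corollary}

\begin{proof}
Choose $\mu>m$, $\rho>0$ and a neighborhood $W$ of $p_0$ with the following property. For $p\in W$, the multifunction $F_p$ is closed and has convex values on $B(x_0,\rho)$, and the distance above is at least $\mu$ whenever $\delta\le\rho$ and each component of $\xi\in\gph G_p$ is within $\rho$ of the corresponding component of $(x_0,y_0,y_0)$. Fix $\delta\in(0,1/(4c))$ such that
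\[
(15c+1/m)\delta<\rho\qquad\text{and}\qquad(1+3c\delta)m<(1-\delta)\mu .
\]
The derivation of \eqref{end} from \eqref{bad} does not use the inclusion $y_0\in F(x_0)$, so it applies to each $F_p$, $p\in W$. If the estimate failed for one of them with this $\delta$ and $\varepsilon=\delta^3$, then \eqref{end} would contradict the choice of $\mu$.
\end{proof}

\end{document}
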